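# Exact High Reliability Asymptotics for Packet Inter-Delivery Time Optimization with Any Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors in a cyber-physical system share an unreliable wireless channel, and each has a threshold on the time between its deliveries. Guo, Singh, Kumar and Niu proposed minimizing a risk-sensitive cost of threshold violations when transmissions of client $n$ fail independently with probability $b_n\epsilon$ and $\epsilon\to0$. They obtained an asymptotically optimal policy for two clients in part of the parameter range, and for more clients under two additional hypotheses.

We solve this asymptotic problem for any fixed number of clients, all $b_n>0$, every fixed risk parameter $\theta>0$, and all thresholds $\tau_n$ that can be met over perfect channels. The optimal cost is $\gamma^\star\epsilon^k/\theta+O(\epsilon^{k+1})$. The exponent $k$ is the largest integer for which the periods $\tau_n-k+1$ admit a pinwheel schedule. The constant $\gamma^\star>0$ is determined by a finite equation that does not involve $\epsilon$, although its size is exponential in the number of clients. Every solution gives a stationary policy within a factor $1+O(\epsilon)$ of the optimum. We find the constant and the policy explicitly for two clients, and for any number of clients with a common threshold. In particular, we determine exactly when the modified least-time-to-go policy is asymptotically optimal.

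**Keywords:** Wireless Sensor Networks; Scheduling; Packet Inter-Delivery Time; Risk-Sensitive Control; Pinwheel Scheduling

## 1. Introduction

A controller that receives measurements over a wireless network needs them at regular intervals. When many sensors share one access point, a retransmission for one sensor delays the others. A scheduler must therefore decide both how to recover from losses and how much time to hold in reserve for them.

Guo, Singh, Kumar and Niu [7] model this problem with the cost
$$\mathrm E\Big[\exp\Big(\theta\sum_{n=1}^N\sum_i\big(I_i^{(n)}-\tau_n\big)^+\Big)\Big],$$
where $I_i^{(n)}$ is the $i$-th inter-delivery time of client $n$ and $\tau_n$ is its threshold. They study the optimal long-run cost $J^\star$ when the failure probabilities are $b_n\epsilon$ and $\epsilon\to0$.

For two clients, their Theorem 3 gives upper and lower bounds on $J^\star$. The bounds agree under certain sufficient conditions, and the modified least-time-to-go (MLG) policy is then asymptotically optimal. For $N\le\min_n\tau_n$ clients, their Theorem 4 states that their SN policy is asymptotically optimal under two hypotheses. The first is that minimizing a short-horizon cost also minimizes the long-run cost. The second is that their algorithm leaves no state unresolved. That theorem does not identify the order of $J^\star$.

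In this paper we remove these conditions. We assume only that the thresholds can be met over perfect channels. This holds whenever $N\le\min_n\tau_n$, and without it $J^\star$ does not tend to zero. Our main result, Theorem 4, is that for fixed $N$, $\tau_n$, $b_n$ and $\theta$,
$$J^\star=\frac{\gamma^\star}{\theta}\,\epsilon^k+O(\epsilon^{k+1}),\qquad \gamma^\star>0. \tag{1}$$
Here $k$ is the largest integer such that some sequence of clients contains each client $n$ in every window of $\tau_n-k+1$ slots. The constant $\gamma^\star$ is the unique value of a limit optimality equation. The equation also gives a stationary policy that does not depend on $\epsilon$ and attains (1).

Two cases have explicit answers. For two clients, either MLG or the unmodified least-time-to-go policy is asymptotically optimal, and we give the exact boundary between them (Theorem 2). For $N$ clients with a common threshold $\tau\ge N$, round robin with retransmissions is asymptotically optimal when its cyclic order minimizes an explicit polynomial (Theorem 3).

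The general equation has exponential size in $N$. Already for the exponent $k$, the decision problem is PSPACE-complete when thresholds are written in binary. However, a suitable pinwheel schedule with retransmissions achieves the optimal order $\epsilon^k$ without knowledge of the $b_n$ or of $\theta$ (Theorem 6).

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 treats fixed channel reliabilities. Section 6 develops the asymptotic tools, which Section 7 uses to derive the policies. Section 8 concerns large systems, and Section 9 concludes.

## 2. Related Work

The model, its finite-state reduction, the high reliability regime and the MLG policy are due to Guo, Singh, Kumar and Niu [7]. Their SN algorithm sorts states by the power of $\epsilon$ in a short-horizon cost, and our levels develop that idea. A journal version [8] adds index policies for less reliable channels. Our comparisons and theorem numbers refer to the text of [7].

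Holte et al. [9] introduced pinwheel scheduling and described schedules as cycles in a state graph. Density criteria were proved by Holte et al. [10] and Kawamura [12]. Kleinberg and Mishra [13] proved NP-hardness, Kobayashi, Lin and Swernofsky [14] proved strong NP-hardness, and Fotakis et al. [5] proved PSPACE-completeness. Baruah and Bestavros [2] used pinwheel schedules with redundancy to tolerate broadcast faults. Li et al. [16] studied scheduling under hard thresholds on the age of information. Srivastava, Sinha and Jagannathan [17] showed that serving the oldest client gives the best tail exponent for the maximum age. In their limit the channels are fixed and the threshold grows.

Risk-sensitive Markov decision processes (MDPs) go back to Howard and Matheson [11]. Cavazos-Cadena and Hernández-Hernández [4] characterized the optimal cost of finite models for an arbitrary risk parameter. Our proof of Theorem 1 is the classical fixed point argument for positive operators [15].

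Replacing a singularly perturbed MDP by a limit problem is an established method for risk-neutral costs; see Bielecki and Filar [3] and Avrachenkov et al. [1]. Nested classes of states, one family for each scale, appear in the work of Freidlin and Wentzell [6]. Our contribution is to identify these classes for the inter-delivery problem as components of pinwheel graphs, and to derive the resulting risk-sensitive limit equation with an error bound.

## 3. System Model

An access point (AP) serves $N\ge2$ clients in slotted time, polling one client per slot. A poll of client $n$ delivers a packet with probability $p_n\in(0,1)$, independently of the past. The AP observes the outcome. Client $n$ has a positive integer threshold $\tau_n$, and $\theta>0$ is the risk parameter.

Write $q_n:=1-p_n$. In the *high reliability regime*, $q_n=b_n\epsilon$ with fixed $b_n>0$ and $\epsilon\to0$. Constants in $O(\cdot)$ may depend on $N$, $\theta$, the $\tau_n$ and the $b_n$, but not on $\epsilon$.

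## 4. Problem Formulation

We use the finite-state formulation called MDP-2 in [7]. Let $\boldsymbol\tau:=(\tau_1,\dots,\tau_N)$, with smallest entry $\tau_{\min}$ and largest entry $\tau_{\max}$. The state $Y(t)\in\prod_n\{0,\dots,\tau_n\}$ lists the *ages* of the clients. The age of client $n$ is the time since its last delivery, capped at $\tau_n$. Vectors are compared coordinatewise.

Let $S_0x$ be obtained from $x$ by increasing every age by one, subject to the caps. Let $S_nx$ be $S_0x$ with the $n$-th age reset to $0$. Control $u$ moves the state to $S_ux$ with probability $1-q_u$, and to $S_0x$ otherwise.

We also allow the *idle* control $u=0$, with $q_0=b_0=0$. This does not change the optimal cost. An AP can imitate idling by polling a client and ignoring the result, and the true ages are then at most the recorded ones.

With $c(x):=\#\{n:x_n=\tau_n\}$, the cost of a history-dependent, possibly randomized policy $\pi$ is
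$$J(\pi,x):=\limsup_{T\to\infty}\frac1{\theta T}\ln\mathrm E_\pi\Big[\exp\Big(\theta\sum_{t=0}^{T-1}c(Y(t))\Big)\,\Big|\,Y(0)=x\Big].$$
Let $J^\star:=\inf_\pi J(\pi,x)$, which is independent of $x$ by Theorem 1. A policy is *asymptotically optimal* if $J(\pi,x)/J^\star\to1$ for all $x$ as $\epsilon\to0$.

Let $\mathbb X$ be the set of states reachable from $\boldsymbol\tau$. These are the states in which the uncapped ages are distinct. For $t\ge\tau_{\max}$, the state $Y(t)$ is determined by the deliveries in the last $\tau_{\max}$ slots, so $Y(t)\in\mathbb X$. We therefore work on $\mathbb X$.

Let $G_0$ be the directed graph on $\mathbb X$ with an *arc* $(x,u)$ from $x$ to $S_ux$ for each $u\in\{0,\dots,N\}$. It is strongly connected, since repeated idling leads to $\boldsymbol\tau$. A policy *uses only* a given set of arcs if $(Y(t),U(t))$ lies in that set almost surely from some fixed slot on, where $U(t)$ is the control.

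## 5. The Risk-Sensitive Optimality Equation

For a function $W$ on $\mathbb X$, define
$$L_uW(x):=e^{\theta c(x)}\big[(1-q_u)W(S_ux)+q_uW(S_0x)\big].$$

**Lemma 1.** Let $W>0$ and $\lambda>0$. If $\pi$ uses only arcs $(y,u)$ with $L_uW(y)\ge\lambda W(y)$, then $\theta J(\pi,x)\ge\ln\lambda$. The same holds with both inequalities reversed.

*Proof.* From a fixed slot on, $\lambda^{-t}\exp\big(\theta\sum_{s<t}c(Y(s))\big)W(Y(t))$ is a submartingale, respectively a supermartingale. The function $W$ is bounded above and away from zero. ∎

Theorem 2 of [7] gives a stationary optimal policy when $\theta$ is below a bound that tends to zero with $\epsilon$. We keep $\theta$ fixed, so we need a version without that bound.

**Theorem 1.** Let $\theta>0$ and $p_n\in(0,1)$ be arbitrary.

1) There are $\lambda\ge1$ and a nondecreasing $V:\mathbb X\to(0,1]$ with $V(\boldsymbol\tau)=1$ such that
$$\lambda V(x)=\min_uL_uV(x),\qquad x\in\mathbb X. \tag{2}$$
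2) The optimal cost is $J^\star=\theta^{-1}\ln\lambda$. It is attained by a stationary policy that achieves the minimum in (2) and never idles.

*Proof.* Put $\mathcal TV:=\min_uL_uV$. The nondecreasing functions with $0\le V\le V(\boldsymbol\tau)=1$ form a compact convex set. For such $V$, the function $\mathcal TV$ is nondecreasing, because $c$ and all the maps $S_u$ are. Also
$$\mathcal TV(x)\ge q_{\min}V(S_0x),\qquad q_{\min}:=\min_{n\ge1}q_n,$$
and in particular $\mathcal TV(\boldsymbol\tau)\ge q_{\min}$. By Brouwer's theorem, $V\mapsto\mathcal TV/\mathcal TV(\boldsymbol\tau)$ has a fixed point, which solves (2).

Iterating $\lambda V(x)\ge q_{\min}V(S_0x)$ until $\boldsymbol\tau$ is reached gives $V>0$. Evaluating (2) at a minimizer of $V$ gives $\lambda\ge1$. Since $S_nx\le S_0x$, we have $L_nV\le L_0V$, so the minimum is achieved without idling. Lemma 1 now gives statement 2). ∎

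## 6. The High Reliability Regime

### 6.1 Pinwheel Schedules and the Margin

A vector $(a_1,\dots,a_N)$ of positive integers is *schedulable* if some infinite sequence of clients contains $n$ among every $a_n$ consecutive terms, for each $n$. Such a sequence is a *pinwheel schedule*. Define the *margin*
$$k:=\max\{l\ge1:\ (\tau_n-l+1)_{n=1}^N\text{ is schedulable}\}, \tag{3}$$
with $k:=0$ if $\boldsymbol\tau$ is not schedulable. Round robin gives $k\ge\tau_{\min}-N+1$. Since a period of $1$ is impossible, $k\le\tau_{\min}-1$.

The *time-to-go* of client $n$ is $d_n:=\tau_n-x_n$, and the *slack* of a state is $m(x):=\min_nd_n$. For $l\ge0$ we use the following notation.

- $G_l$ is the subgraph of $G_0$ induced by the states of slack at least $l$.
- $\mathbb C_l$ is the set of states on cycles of $G_l$.
- $x\sim_ly$ means that $x=y$ or that $x$ and $y$ lie on a common closed walk of $G_l$. The equivalence classes are the *$l$-classes*.
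- The *level* of an arc is the largest $l$ for which it lies on a cycle of $G_l$.

Thus $\mathbb X$ is the only $0$-class, and each $l$-class is a union of $(l+1)$-classes.

**Lemma 2.** Let $l\ge1$.

1) $G_l$ has a cycle if and only if $l\le k$.
2) If $x\in\mathbb C_l$, then $S_0x\sim_{l-1}x$.
3) If $l\le\tau_{\min}-N$, then $\mathbb C_l$ is a single $l$-class.

*Proof.* If $l\le k$, follow a pinwheel schedule for the periods $\tau_n-l+1$ without failures. Eventually every age stays at most $\tau_n-l$, so the walk remains in $G_l$ and repeats a state. Conversely, repeat the controls of a cycle of $G_l$. Client $n$ is never omitted for $\tau_n-l+1$ consecutive slots, since its age would then exceed $\tau_n-l$. Filling the idle slots arbitrarily gives a pinwheel schedule. This proves 1).

For 2), take a closed walk of $G_l$ from $x$. It serves every client, since the age of an omitted client would keep increasing. Apply the same controls from $S_0x$. Each age exceeds the corresponding age on the original walk by at most one, and the two agree once that client has been served. So the new walk stays in $G_{l-1}$ and ends at $x$. Together with the arc $(x,0)$, it forms a closed walk.

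Statement 3) is proved in the Appendix. ∎

If $k=0$, then $G_1$ is acyclic. Any $|\mathbb X|$ consecutive states of a trajectory in $\mathbb X$ then include one with $c\ge1$, so $J^\star\ge1/|\mathbb X|$ for all channels. **From now on we assume $k\ge1$.** Arcs then have levels in $\{0,\dots,k\}$, and the $(k+1)$-classes are single states.

### 6.2 Potentials and Residuals

A *potential* is a tuple $h=(h_0,\dots,h_k)$ of real functions on $\mathbb X$ such that $h_l$ is constant on every $(l+1)$-class. The component $h_l$ represents differences in cost-to-go of order $\epsilon^l$.

For a real number $\gamma$, the *residual* of an arc $(x,u)$ of level $0$ is
$$R_{\gamma,h}(x,u):=e^{\theta c(x)}h_0(S_ux)-h_0(x). \tag{4}$$
For an arc of level $l\ge1$ it is
$$R_{\gamma,h}(x,u):=h_l(S_ux)-h_l(x)+b_u\big[h_{l-1}(S_0x)-h_{l-1}(x)\big]-\gamma h_0(x)\mathbf 1\{l=k\}. \tag{5}$$
For fixed $\gamma$, the residual is linear in $h$.

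**Lemma 3.** Let $W=\sum_{j=0}^k\epsilon^jh_j$. For every arc $(x,u)$ of level $l$,
$$L_uW(x)-(1+\gamma\epsilon^k)W(x)=\epsilon^l\big(R_{\gamma,h}(x,u)+O(\epsilon)\big),$$
uniformly for $(\gamma,h)$ in any bounded set.

*Proof.* The case $l=0$ is immediate, since $k\ge1$. For $l\ge1$ we have $c(x)=0$, and the left side equals
$$\big[W(S_ux)-W(x)\big]+b_u\epsilon\big[W(S_0x)-W(S_ux)\big]-\gamma\epsilon^kW(x).$$
Since $S_ux\sim_lx$, we have $h_j(S_ux)=h_j(x)$ for $j\le l-1$. By statement 2) of Lemma 2, we also have $h_j(S_0x)=h_j(x)$ for $j\le l-2$. All powers of $\epsilon$ below $l$ therefore cancel, and the coefficient of $\epsilon^l$ is (5). ∎

On an arc of low level, the error in Lemma 3 can be much larger than the cost $\epsilon^k$ that we want to measure. The next lemma gives one potential that absorbs the errors at all levels.

**Lemma 4.** There is a potential $\psi$ with $0<\psi_0\le1$ and $R_{0,\psi}>0$ on every arc.

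*Proof.* For $m(x)\ge j+1$, let $-\phi_j(x)$ be the number of states reachable from $x$ in $G_{j+1}$, including $x$. Put $\phi_j(x):=0$ otherwise. Then $\phi_j$ is constant on $(j+1)$-classes. For $m(x)\ge j+1$,
$$\phi_j(S_ux)-\phi_j(x)\ge\mathbf 1\{(x,u)\text{ has level at most }j\}. \tag{6}$$
Indeed, this is clear if the arc leaves $G_{j+1}$. Otherwise the reachable set can only shrink, and it loses $x$ unless the arc lies on a cycle of $G_{j+1}$.

Let $M:=|\mathbb X|$. For small $\eta>0$, set $\psi_0:=1+\eta\phi_0$ and $\psi_j:=\eta^{j+1}\phi_j$ for $j\ge1$. An arc $(x,u)$ of level $l$ has $m(x)\ge l$, and there are three cases.

- If $m(x)\ge l+1$, then (6) shows that the residual is at least $\eta^{l+1}$.
- If $m(x)=l=0$, then $c(x)\ge1$, and the residual is at least $e^\theta(1-\eta M)-1$.
- If $m(x)=l\ge1$, the idle arc from $x$ leaves $G_l$. Hence $u\ne0$, and (6) gives $\phi_{l-1}(S_0x)-\phi_{l-1}(x)\ge1$. The residual is at least $b_u\eta^l-M\eta^{l+1}$.

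All three bounds, and $\psi_0$, are positive for small $\eta$. ∎

**Lemma 5.** Fix $\gamma$ and a potential $h$ with $h_0>0$. There is a constant $C$ such that, for all small $\epsilon$, all policies $\pi$ and all initial states $x$:

1) If $\pi$ uses only arcs with $R_{\gamma,h}\ge0$, then $\theta J(\pi,x)\ge\gamma\epsilon^k-C\epsilon^{k+1}$.
2) If $\pi$ uses only arcs with $R_{\gamma,h}\le0$, then $\theta J(\pi,x)\le\gamma\epsilon^k+C\epsilon^{k+1}$.

*Proof.* Let $C_1\epsilon$ bound the error term of Lemma 3 for all pairs within distance $1$ of $(\gamma,h)$. Choose $A$ with $AR_{0,\psi}\ge C_1$ on every arc. Then choose $B$ with $B\min h_0>A|\gamma|$, and put
$$h^\pm:=h\pm A\epsilon\psi,\qquad\gamma^\pm:=\gamma\mp B\epsilon.$$
On an arc of level $l$,
$$R_{\gamma^\pm,h^\pm}=R_{\gamma,h}\pm\epsilon\Big[AR_{0,\psi}+\big(Bh_0^\pm(x)-A\gamma\psi_0(x)\big)\mathbf 1\{l=k\}\Big].$$
For small $\epsilon$, the bracket is at least $C_1$ and $(\gamma^\pm,h^\pm)$ is within distance $1$ of $(\gamma,h)$. The functions $W^\pm:=\sum_j\epsilon^jh_j^\pm$ are also positive.

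By Lemma 3, $L_uW^+\ge(1+\gamma^+\epsilon^k)W^+$ on arcs with $R_{\gamma,h}\ge0$. Likewise $L_uW^-\le(1+\gamma^-\epsilon^k)W^-$ on arcs with $R_{\gamma,h}\le0$. Apply Lemma 1, noting that $\ln(1+\gamma^\pm\epsilon^k)=\gamma\epsilon^k+O(\epsilon^{k+1})$. ∎

### 6.3 Potentials from Shortest Paths

In this subsection assume $k=\tau_{\min}-N+1$. This covers both explicit cases of Section 7. By Lemma 2, $\mathbb C_l$ is then a single $l$-class for every $l<k$.

Let $D(x)$ be the least sum of $c$ along an infinite walk of $G_0$ from $x$. If the times-to-go are $d_{(1)}\le\dots\le d_{(N)}$, then
$$D(x)=\sum_{i=1}^N(i-d_{(i)})^+. \tag{7}$$
To see this, note that a client with time-to-go $d$ whose first service is the $i$-th step contributes at least $(i-d)^+$. By convexity, the sum of these terms is smallest when the first $N$ steps serve the clients in order of time-to-go. Repeating that order costs nothing further, because $\tau_{\min}\ge N$. In particular, any client of least time-to-go is an optimal first choice.

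Put $g_0:=e^{\theta D}-1$. For $l=1,\dots,k$ in turn, give each arc of level at least $l$ the weight
$$w_l(x,u):=b_u\,g_{l-1}(S_0x).$$
For $1\le l<k$ and $x\in\mathbb C_l$, let $g_l(x)$ be the least $w_l$-weight of a walk in $\mathbb C_l$ from $x$ to $\mathbb C_{l+1}$. Put $g_l:=0$ outside $\mathbb C_l$.

For $l<k$, call an arc from $x\in\mathbb C_l\setminus\mathbb C_{l+1}$ *efficient* if it begins a walk attaining $g_l(x)$, or attaining $D(x)$ when $l=0$.

**Lemma 6.** Assume $k=\tau_{\min}-N+1\ge1$.

1) If every cycle of $G_k$ has mean $w_k$-weight at least $\gamma$, then $\theta J^\star\ge\gamma\epsilon^k-O(\epsilon^{k+1})$.
2) Let $f$ be a stationary policy, and let $Z\subseteq\mathbb X$ be closed under $f$ and entered by a fixed slot. Suppose the arcs of $f$ from $Z\setminus\mathbb C_k$ are efficient. Suppose its arcs from $Z\cap\mathbb C_k$ have level $k$ and contain exactly one cycle, whose mean $w_k$-weight is $\gamma$. Then $\theta J(f,x)=\gamma\epsilon^k+O(\epsilon^{k+1})$.

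*Proof.* Take $h_0=1+g_0$ and $h_l=g_l$ for $1\le l<k$. Each $g_l$ vanishes on $\mathbb C_{l+1}$, so any choice of $h_k$ gives a potential. For the same reason, the term containing $b_u$ in (5) equals $w_l(x,u)$.

By the minimality of $D$ and $g_l$, the residuals at levels below $k$ are nonnegative, and they vanish on efficient arcs. At level $k$ the residual is
$$w_k(x,u)-\gamma+h_k(S_ux)-h_k(x).$$

For 1), let $h_k(x)$ be the least $(w_k-\gamma)$-weight of a possibly empty walk of level-$k$ arcs from $x$. It is finite because there is no negative cycle. All residuals are then nonnegative.

For 2), fix a state on the cycle. For $x\in Z\cap\mathbb C_k$, let $h_k(x)$ be the $(w_k-\gamma)$-weight along the arcs of $f$ from $x$ to that state, and put $h_k=0$ elsewhere. All arcs of $f$ from $Z$ then have zero residual.

Lemma 5 gives both statements. ∎

## 7. Asymptotically Optimal Policies

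### 7.1 Two Clients

Let $\tau_1=\tau\ge2$ and $\tau_2=\tau+\Delta$, so that $k=\tau-1$. The *least-time-to-go* (LTG) policy serves the client with the smaller $d_n$ and gives ties to client 2. The MLG policy of [7] differs only at the state $(0,\Delta-1)$, where it serves client 2. The case $\Delta=0$ is covered in Section 7.2. Write
$$\beta:=e^\theta-1,\qquad H_j:=\sum_{i=0}^jb_1^ib_2^{j-i}.$$

**Theorem 2.** Let $\tau\ge2$ and $\Delta\ge1$.

1) For every initial state,
$$J(f^{\rm LTG},x)=\frac{\beta H_k}{\theta(\Delta+1)}\epsilon^k+O(\epsilon^{k+1}).$$
For $\Delta=1$ the same formula holds for MLG. For $\Delta\ge2$,
$$J(f^{\rm MLG},x)=\frac{\beta b_1^k}{\theta\Delta}\epsilon^k+O(\epsilon^{k+1}).$$
2) The optimal cost is $J^\star=\min\{J(f^{\rm LTG},x),J(f^{\rm MLG},x)\}+O(\epsilon^{k+1})$.
3) MLG is asymptotically optimal if and only if $\Delta=1$ or
$$b_1^k\le\Delta\sum_{j=1}^kb_2^jb_1^{k-j}. \tag{8}$$
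In all other cases LTG is asymptotically optimal.

*Proof.* We write states by their times-to-go, as $[d_1,d_2]$, and let $\bar n$ be the client other than $n$.

For $1\le l\le k$, the set $\mathbb C_l$ is a single class consisting of all states of $G_l$ except $[l,l]$. Indeed, $[l,l]$ has no outgoing arc in $G_l$. From any other state $x$, serving the clients in order of time-to-go leads within $G_l$ to the ages $(0,1)$ or $(1,0)$, and these two states form a cycle. To return to $x$, start from the one in which the client that is older in $x$ has age $0$. Serve the other client $|x_1-x_2|$ times, and then idle $\min\{x_1,x_2\}$ times.

We claim that, for $0\le l<k$ and $x\in\mathbb C_l$,
$$\frac{g_l(x)}\beta=\begin{cases}b_n^l&\text{if }d_n=l,\ d_{\bar n}\ge l+2,\\ H_l+e^\theta b_n^l&\text{if }d_n=l,\ d_{\bar n}=l+1,\\ H_l&\text{if }d_1=d_2=l+1.\end{cases} \tag{9}$$
For $l=0$ this follows from (7). For $l\ge1$, the three cases exhaust $\mathbb C_l\setminus\mathbb C_{l+1}$, and we use induction.

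- In the first case, client $n$ must be served. The arc has weight $\beta b_n^l$ and enters $\mathbb C_{l+1}$.
- In the second case, client $n$ must be served. The arc has weight $\beta(b_nH_{l-1}+e^\theta b_n^l)$ and leads to the first case for $\bar n$.
- In the third case, idling leaves $\mathbb C_l$. Serving either client $n$ has weight $\beta b_nH_{l-1}$ and leads to the first case for $\bar n$.

The identity $b_nH_{l-1}+b_{\bar n}^l=H_l$ now gives (9). The argument also shows that LTG is efficient outside $\mathbb C_k$. So is MLG, since its exceptional state $[k+1,k+2]$ lies in $\mathbb C_k$ for $\Delta\ge2$ and outside $\mathbb X$ for $\Delta=1$. The arcs of both policies from $\mathbb C_k$ stay in $\mathbb C_k$.

By (9), an arc of level $k$ that serves client $n$ has weight
$$\frac{w_k(x,n)}\beta=\begin{cases}b_n^k&\text{if }d_n=k,\ d_{\bar n}\ge k+2,\\ b_nH_{k-1}+e^\theta b_n^k&\text{if }d_n=k,\ d_{\bar n}=k+1,\\ b_nH_{k-1}&\text{if }d_1=d_2=k+1.\end{cases}$$
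All other arcs of level $k$ have weight zero.

In $G_k$, a service of client 2 requires $d_1=k+1$ and leads to $[k,k+1+\Delta]$. Hence every cycle splits into *rounds*, which start at this state and end with the next service of client 2. A round has a length $r$ with $2\le r\le\Delta+2$. Its first arc has weight $\beta b_1^k$, and its last arc starts at $[k+1,k+2+\Delta-r]$.

(a) If $r\le\Delta$, which requires $\Delta\ge2$, the mean weight is at least $\beta b_1^k/\Delta$. The unique cycle of MLG attains this value.

(b) If $r=\Delta+1$, the total weight is at least $\beta(b_1^k+b_2H_{k-1})=\beta H_k$. The unique cycle of LTG attains this value.

(c) If $r=\Delta+2$, the next-to-last arc serves client 1 with $d_2=k+1$, so it weighs at least $\beta b_1H_{k-1}$. The last arc weighs at least $\beta(b_2H_{k-1}+b_2^k)$. The total is at least $2\beta H_k$, so the mean is at least $\beta H_k/(\Delta+1)$.

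Lemma 6 with $Z=\mathbb X$ gives statements 1) and 2). Statement 3) follows because (8) is equivalent to $b_1^k/\Delta\le H_k/(\Delta+1)$. ∎

The cost of MLG in statement 1) was found in [7]. That paper proves optimality for $\Delta=1$ when $b_1\le b_2$, and for $\Delta\ge2$ when $b_1^k\le\Delta kb_2^k$. For example, with thresholds $(3,5)$ it covers $b_1/b_2\le2$. Theorem 2 shows that MLG is asymptotically optimal exactly up to $b_1/b_2=1+\sqrt3$, and that LTG is asymptotically optimal from there on.

### 7.2 N Clients with a Common Threshold

Let $\tau_n=\tau\ge N$ for all $n$, so that $k=\tau-N+1$. Let $\sigma$ be a cyclic order of the clients, written as an $N$-periodic sequence. The *round robin policy* $f_\sigma$ serves the successor in $\sigma$ of the youngest client, with ties broken by any fixed rule. Define
$$\gamma_\sigma:=\frac1N\sum_{\substack{1\le i_1\le N\\ i_1\le i_2\le\dots\le i_k\le i_1+N-1}}\big(e^{\theta(N-i_k+i_1)}-1\big)\prod_{j=1}^kb_{\sigma(i_j)}. \tag{10}$$

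**Theorem 3.** Let all thresholds equal $\tau\ge N$.

1) For every $\sigma$ and every initial state, $\theta J(f_\sigma,x)=\gamma_\sigma\epsilon^k+O(\epsilon^{k+1})$.
2) The optimal cost satisfies $\theta J^\star=(\min_\sigma\gamma_\sigma)\epsilon^k+O(\epsilon^{k+1})$.

*Proof.* For $1\le l\le k$, every state $x$ of $G_l$ lies in $\mathbb C_l$. Its ages are distinct, so a closed walk of length $a=\tau-l+1$ is obtained by serving client $n$ at step $a-x_n$ and idling otherwise.

At slack exactly $l\ge1$, the only arc that stays in $G_l$ serves the oldest client. Together with (7), this shows that serving an oldest client is efficient outside $\mathbb C_k$. In $G_k$ the ages are a permutation of $0,\dots,N-1$. Hence $G_k$ is a disjoint union of cycles, one for each cyclic order.

We compute the mean weight of the cycle for $\sigma$. Number the services by the integers. Service $i$ polls $\sigma(i)$ until it succeeds. For $j\le k$ and $i_1\le\dots\le i_j\le i_1+N-1$, let $x(i_1,\dots,i_j;i)$ be the state in which service $i\ge i_j$ is pending and the failures so far occurred in services $i_1,\dots,i_j$.

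The oldest client in this state is $\sigma(i)$, and its age is
$$N-1+\#\{s:i_s>i-N\}.$$
The slack is therefore $k-j$ for $i_j\le i\le i_1+N-1$, and it is larger at $i=i_1+N$. For $1\le j<k$ it follows that
$$g_{k-j}\big(x(i_1,\dots,i_j;i_j)\big)=\sum_{i=i_j}^{i_1+N-1}b_{\sigma(i)}\,g_{k-j-1}\big(x(i_1,\dots,i_j,i;i)\big).$$
For $j=k$, each of the states of slack zero has exactly one capped client. Thus $D(x(i_1,\dots,i_k;i_k))=N-i_k+i_1$.

On the cycle, the arc of service $i_1$ has weight $b_{\sigma(i_1)}g_{k-1}(x(i_1;i_1))$. Expanding the recursion shows that the mean weight is $\gamma_\sigma$.

Finally, let $Z$ be the set of states of $\mathbb X$ whose uncapped clients, listed from oldest to youngest, are consecutive in $\sigma$. Under $f_\sigma$, successive deliveries within a window of $\tau$ slots follow $\sigma$. So $Z$ is entered by slot $\tau$, and it is closed under $f_\sigma$. On $Z$ the policy serves an oldest client, and $Z\cap\mathbb C_k$ is the cycle for $\sigma$. Lemma 6 gives both statements. ∎

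For $N=2$ there is one cyclic order, and we recover the asymptotic optimality of MLG for $\Delta=0$ shown in [7].

### 7.3 The General Case

For arbitrary thresholds, $\mathbb C_l$ may split into several classes at lower levels too, and a failure may move the system from one to another. The following *limit optimality equation* allows for this:
$$\min_{u}R_{\gamma,h}(x,u)=0\quad\text{for all }x\in\mathbb X,\qquad h\text{ a potential with }h_0>0. \tag{11}$$

**Theorem 4.** Let $N\ge2$, $\theta>0$ and $b_1,\dots,b_N>0$. Let $\boldsymbol\tau$ be schedulable, with margin $k$.

1) Equation (11) is solvable for exactly one value $\gamma=\gamma^\star$. This value is positive, and
$$\gamma^\star=\max\{\gamma:\ R_{\gamma,h}\ge0\text{ on all arcs, for some potential with }h_0>0\}. \tag{12}$$
2) The optimal cost is $J^\star=\gamma^\star\epsilon^k/\theta+O(\epsilon^{k+1})$.
3) Let $h$ be any solution of (11), and let $f(x)$ achieve the minimum at each $x\in\mathbb X$. Then $J(f,x)=(1+O(\epsilon))J^\star$ for every initial state. For some solution, $f$ can be chosen never to idle.

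*Proof.* We obtain a solution of (11) by rescaling the solution $(\lambda,V)$ of (2).

*Step 1: $V$ is bounded away from zero.* On every arc,
$$V(x)\le\lambda V(x)\le e^{\theta N}\big(V(S_ux)+b_u\epsilon\big).$$
Apply this along a path from $\boldsymbol\tau$ to any $y\in\mathbb X$. We get $1\le e^{\theta N|\mathbb X|}(V(y)+O(\epsilon))$. Hence $V\ge v:=\frac12e^{-\theta N|\mathbb X|}$ for small $\epsilon$.

*Step 2: $V$ varies little within a class.* We show by induction that
$$V(x)-V(y)=O(\epsilon^l)\quad\text{whenever }x\sim_ly,\qquad0\le l\le k. \tag{13}$$
The case $l=0$ holds because $0<V\le1$. Let $l\ge1$, and let $(x,u)$ lie on a cycle of $G_l$. Then $c(x)=0$, and $S_0x\sim_{l-1}S_ux$ by Lemma 2. Equation (2) and the induction hypothesis give
$$V(x)\le\lambda V(x)\le V(S_ux)+b_u\epsilon\big[V(S_0x)-V(S_ux)\big]=V(S_ux)+O(\epsilon^l). \tag{14}$$
Summing along paths from $x$ to $y$ and from $y$ to $x$ proves (13).

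Now sum the bound on $\lambda V(x)$ in (14) around a cycle of $G_k$. Since $V\ge v$, this gives $0\le\lambda-1=O(\epsilon^k)$.

*Step 3: passage to the limit.* Fix a representative in each class, and let $r_l(x)$ be the representative of the $l$-class of $x$. Thus $r_{k+1}(x)=x$. Define
$$\gamma^\epsilon:=\frac{\lambda-1}{\epsilon^k},\qquad h_0^\epsilon:=V\circ r_1,\qquad h_l^\epsilon:=\frac{V\circ r_{l+1}-V\circ r_l}{\epsilon^l}\quad(1\le l\le k).$$
Then $h^\epsilon$ is a potential, $h_0^\epsilon\ge v$, and $V=\sum_l\epsilon^lh_l^\epsilon$. By Step 2, the pair $(\gamma^\epsilon,h^\epsilon)$ stays bounded.

Choose a sequence $\epsilon\to0$ along which this pair converges to some $(\gamma,h)$, and along which one non-idling policy $f$ achieves the minimum in (2). By (2) and Lemma 3,
$$R_{\gamma^\epsilon,h^\epsilon}(x,u)\ge-O(\epsilon),\qquad R_{\gamma^\epsilon,h^\epsilon}(x,f(x))=O(\epsilon).$$
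In the limit, $(\gamma,h)$ solves (11), and $f$ achieves the minimum.

*Step 4: verification.* Let $(\gamma,h)$ be any solution of (11), with any minimizing policy $f$. Lemma 5 gives
$$\gamma\epsilon^k-O(\epsilon^{k+1})\le\theta J^\star\le\theta J(f,x)\le\gamma\epsilon^k+O(\epsilon^{k+1}). \tag{15}$$
Hence $\gamma=\lim\theta J^\star/\epsilon^k$ is unique. By statement 1) of Lemma 5, every $\gamma$ that is feasible in (12) is at most this limit, which proves (12). The potential $\psi$ of Lemma 4 is feasible for small positive $\gamma$, so $\gamma^\star>0$. Statements 2) and 3) now follow from (15). ∎

### 7.4 Computing a Policy

If all residuals are nonnegative, then
$$h_0(x)\le e^{\theta c(x)}h_0(S_ux) \tag{16}$$
on every arc, with equality at positive levels. Since $G_0$ is strongly connected, $h_0$ is positive everywhere once it is positive at one state.

When $\tau_{\min}>N$, the set $\mathbb C_1$ is a single class by Lemma 2. We may then scale $h$ so that $h_0=1$ on it, and (12) becomes one linear program. In general, (12) is a linear feasibility problem for each fixed $\gamma$, after scaling so that $h_0\ge1$. Feasibility is monotone in $\gamma$, so bisection locates $\gamma^\star$ to any accuracy.

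A maximizer in (12) need not have a zero residual at every state. Algorithm 1 produces one that does. It maintains a polyhedron $\mathcal F$ of potentials, and calls an arc *forced* if its residual $R_{\gamma^\star,h}$ vanishes for all $h\in\mathcal F$. One linear program tests whether an arc is forced.

**Algorithm 1: Solving the limit optimality equation**

*Input:* $\theta$, $\boldsymbol\tau$, $b_1,\dots,b_N$ and the exact value $\gamma^\star$.

1. Let $\mathcal F$ be the set of potentials with $h_0\ge0$ and $R_{\gamma^\star,h}\ge0$ on all arcs.
2. For $l=0,\dots,k$:
   - (a) In each $l$-class choose an *anchor*, that is, a state with a forced outgoing arc of level at most $l$.
   - (b) Find $\bar h\in\mathcal F$ that maximizes $\sum_xh_l(x)$ subject to $h_l=1$ at these anchors.
   - (c) Replace $\mathcal F$ by $\{h\in\mathcal F:h_l=\bar h_l\}$.
3. For the remaining potential, output a control $f(x)$ of zero residual at each state.

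**Theorem 5.** Under the assumptions of Theorem 4, Algorithm 1 is well defined and solves $O(kN|\mathbb X|)$ linear programs. Its policy, which may idle, satisfies $J(f,x)=(1+O(\epsilon))J^\star$.

*Proof.* The program in (b) is feasible. For $l=0$, scale a solution of (11). For $l\ge1$, adding a constant to $h_l$ on an $l$-class changes no residual, by statement 2) of Lemma 2.

The program is also bounded. For $l=0$ this follows from (16), which also gives $\bar h_0>0$. For $l\ge1$, the components $h_0,\dots,h_{l-1}$ are already fixed. So $h_l(x)-h_l(S_ux)$ is bounded above on arcs of level $l$, and it is zero on arcs of higher level. Following a path to the anchor bounds $h_l(x)$ above.

It remains to show that, at the start of stage $l$, every $l$-class has a forced outgoing arc of level at most $l$ from one of its states. We include $l=k+1$, meaning Step 3, where the classes are single states.

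Suppose an $l$-class $K$ has no such arc. By averaging, there is $h\in\mathcal F$ with $h_0>0$ and positive residuals on all arcs from $K$ of level at most $l$. For small $\delta>0$, add $\delta\psi_j$ to $h_j$ on $K$ for all $j\ge l$, using $\psi_0-1$ in place of $\psi_0$ if $l=0$. This has the following effects.

- Arcs from $K$ of level above $l$ gain at least $\delta R_{0,\psi}>0$. For $l=0$ we use here that $\gamma^\star>0$ and $\psi_0\le1$.
- The other arcs from $K$ keep positive residuals.
- Arcs from outside $K$ are unaffected, since a residual involves $h_j$ only within the $j$-class of the arc's starting state.

All arcs from $K$ now have positive residuals. If $l=0$, then $K=\mathbb X$ and $\gamma^\star$ can be increased, contradicting (12).

If $l\ge1$, raise $h_{l-1}$ slightly on $K$. Residuals of arcs from $K$ stay positive. By (4) and (5), residuals of arcs from outside $K$ do not decrease. Moreover, $K$ contains no anchor of stage $l-1$, because forced arcs remain forced. This contradicts the maximality at stage $l-1$.

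Thus the final potential solves (11), and Theorem 4 applies. Each stage needs at most one linear program per arc and one more for (b). ∎

## 8. Large Systems

The state space grows exponentially with $N$, so for large systems we consider the exponent alone. Define the *density* of a period vector as $\sum_n1/a_n$. Density at most $1$ is necessary for schedulability. We use the following published results.

- Density at most $5/6$ is sufficient [12].
- Density at most $1$ is sufficient when there are at most two distinct periods [10].
- Deciding schedulability of an explicit list of periods is PSPACE-complete in binary encoding [5], and NP-hard in unary encoding [14].

Let $k^+$ be the largest $l\le\tau_{\min}$ with $\sum_n1/(\tau_n-l+1)\le1$.

**Theorem 6.** Let $\boldsymbol\tau$ be schedulable.

1) Let $1\le l\le k$, and take a pinwheel schedule for the periods $\tau_n-l+1$. The policy that follows it, repeating each poll until it succeeds, has cost $O(\epsilon^l)$. For $l=k$ this is the optimal order.
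2) The exponent satisfies $k^+-\lceil N/5\rceil\le k\le k^+$. It equals $k^+$ if the thresholds take at most two values.
3) Given $\boldsymbol\tau$ and $j$, deciding whether $J^\star=O(\epsilon^j)$ is PSPACE-complete in binary encoding and NP-hard in unary encoding, even when $\tau_{\min}>N$.

*Proof.* For 1), fix $n$, and count the first inter-delivery time from slot $0$. The times $I_i^{(n)}$, $i\ge1$, are independent, and each consists of at most $\tau_n-l+1$ services. The event $I_i^{(n)}>\tau_n+s$ requires at least $l+s$ failures in $\tau_n+s$ slots. Its probability is at most $2^{\tau_n+s}(\epsilon\max_ub_u)^{l+s}$. Summing over $s\ge0$ gives, uniformly in $i$,
$$\mathrm E\exp\big(N\theta(I_i^{(n)}-\tau_n)^+\big)=1+O(\epsilon^l).$$
Client $n$ is capped in at most $\tau_n+\sum_{i\le T}(I_i^{(n)}-\tau_n)^+$ of the first $T$ slots. Hölder's inequality over the $N$ clients gives the claim.

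For 2), the upper bound and the two-value case follow from the density criteria. For the lower bound, put $a_n=\tau_n-k^++1$ and $s=\lceil N/5\rceil$. The function $y\mapsto y/(1+sy)$ is concave and increasing, so
$$\sum_n\frac1{a_n+s}\le\frac N{N+s}\le\frac56.$$
Hence $(a_n+s)_n$ is schedulable, and $k\ge k^+-s$.

For 3), Theorem 4 shows that $J^\star=O(\epsilon^j)$ if and only if $k\ge j$. This is a schedulability question, so it lies in PSPACE. Conversely, given periods $a_n$, put $\tau_n=a_n+N$ and $j=N+1$. Then $\tau_{\min}>N$, and $k\ge j$ exactly when $(a_n)_n$ is schedulable. ∎

As an example, the three-client system simulated in [7] has thresholds $(4,6,8)$. Repeating $1,2,1,3$ schedules the periods $(2,4,6)$, and $k\le\tau_{\min}-1$, so its optimal cost has order $\epsilon^3$.

For a larger example, take ten clients with threshold $30$ and ninety with threshold $300$. Since
$$\frac{10}{15}+\frac{90}{285}\le1<\frac{10}{14}+\frac{90}{284},$$
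the optimal cost has order $\epsilon^{16}$. This system has $N>\tau_{\min}$, so it lies outside the range treated in [7].

## 9. Conclusions

For every fixed system whose thresholds can be met over perfect channels, we have determined the leading term of the optimal risk-sensitive inter-delivery cost in the high reliability regime. Its exponent is the pinwheel margin of the thresholds. Its coefficient, and a stationary policy with relative error $O(\epsilon)$, come from a limit optimality equation. The answer is explicit for two clients and for a common threshold.

The error constants depend on the system, and we have not estimated how they grow with $N$. Bounds that remain useful for many clients at moderate failure probabilities are left open.

## Appendix: The Cycles at a Low Level Form One Class

We prove statement 3) of Lemma 2. Let $1\le l\le\tau_{\min}-N$, so that every state of $\mathbb X$ with all ages at most $N$ belongs to $G_l$.

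For an ordering $\sigma$ of the clients, let $P_\sigma$ be the state reached by serving each client once in that order. Its ages are a permutation of $0,\dots,N-1$. If $\sigma'$ differs from $\sigma$ by an adjacent transposition, then serving in the order $\sigma'$ leads from $P_\sigma$ to $P_{\sigma'}$ with all ages at most $N$. Hence all the states $P_\sigma$ lie in one $l$-class.

Now take $x\in\mathbb C_l$, and let $w$ be the sequence of controls on a closed walk of $G_l$ from $x$. It contains every client. Let $\sigma$ be the order of their first appearances. Starting from $x$ and following $\sigma$ serves each client no later than $w$ does, and after its service a client has age at most $N-1$. This is a walk in $G_l$ from $x$ to $P_\sigma$.

Conversely, the ages in $x$ are distinct, so $P_{\sigma'}\le x$ for some ordering $\sigma'$. Following $w$ from $P_{\sigma'}$ stays in $G_l$ by monotonicity. It ends at $x$ because every client is served. Thus $x$ belongs to the same $l$-class as the states $P_\sigma$. ∎
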